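# Peel and Glue: Locally Low-rank Matrices Are Globally Low-rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local low-rank models describe a matrix through submatrices of small rank. These submatrices may overlap, and they are not assumed to come from a common low-rank matrix. We ask how much more such a model can express than a global one. We prove that any $T$ submatrices of rank at most $k$, taken from any matrix over any field, are restrictions of a single matrix of rank $(kT)^{O(\log T)}$. That matrix also splits into $(kT)^{O(\log T)}$ disjoint tiles of rank at most $k$. Earlier techniques give exponential bounds, and ours are optimal, up to the constant in the exponent, whenever $k$ is polynomial in $T$. The rank bound extends to near-low-rank submatrices in the Frobenius, spectral and max norms, with losses that do not depend on the dimensions of the matrix.

## 1 Introduction

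Low-rank approximation summarizes a data matrix by a few row and column vectors. A line of work in data mining replaces this global summary by a collection of *patterns*, that is, submatrices that are each close to low rank [3, 5, 10, 20]. For example, Ciaperoni, Gionis and Mannila [3] grow small seeds into patterns with bounded error, and iterate in order to represent a matrix by several patterns. They point out that overlaps make this task harder.

The motivation for this work is that local low rank is a weaker assumption than global low rank. We study how much weaker it is. If every entry of a matrix lies in one of $T$ submatrices of rank $k$, how large can the rank of the matrix be? If the patterns cover only part of the matrix, what rank is needed to reproduce all of them at once?

**Existing approaches to combining patterns.** Disjoint patterns can be added, which gives rank $kT$. For overlapping patterns the sum counts some entries several times, and correcting it by inclusion–exclusion takes about $2^T$ terms. When every pattern is *constant*, a theorem of Aho, Ullman and Yannakakis [1] gives the much better bound $T^{O(\log T)}$. Its proof uses the fact that patterns with different values are disjoint. Patterns of rank $k$ have no such property: they can share any amount of structure. To our knowledge, the bounds that follow from earlier work are exponential in $T$ or, for Boolean matrices, in $\sqrt k$.

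**Our approach.** We measure progress by the sum of the ranks of the patterns. First we peel off sets of rows or columns on which this sum is noticeably smaller. When nothing more can be peeled, most pairs of patterns share almost all of their rank. We then take a seed inside one pattern, expand its rows through a second pattern, and expand its columns through a third. The result agrees, up to small rank, with most *other* patterns, although it was built without them. Subtracting it reduces the sum of the ranks by a constant factor, so logarithmically many rounds suffice.

**Our contributions.**

- We glue any $T$ patterns of rank $k$ into one matrix of rank $(kT)^{O(\log T)}$, with no exceptional entries and no assumption on the overlaps. The overlapping patterns can also be replaced by that many disjoint tiles of the same rank $k$ (Theorem 1).
- We extend the rank bound to near-rank-$k$ patterns in all three norms considered in [3] (Theorem 2).
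- We show that rank $kT^{\Omega(\log T)}$ can be necessary, and that a dependence on $k$ close to $k^2$ can be necessary (Proposition 2).
- We derive consequences for the weighted largest-submatrix problem and for Razborov's rank method, and we prove unconditionally a statement predicted by the log-rank conjecture.

**Roadmap.** Section 2 reviews related work and Section 3 fixes notation. Section 4 states the problems, Section 5 describes the method, and Section 6 gives its guarantees. Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

**Local low-rank approximation.** Doan and Vavasis [6], Ruchansky et al. [20], Dang et al. [5] and Ciaperoni et al. [3] give methods for finding patterns. Lee et al. [10] blend overlapping local models by kernel weights. We take the patterns as given and bound what they can express together.

**Matrix completion.** The study of the minimum rank of a completion in terms of its specified parts goes back to Cohen et al. [4]. Shitov [21] showed that even the ranks of all triangular parts do not bound it. Bishop and Yu [2] recover a positive semidefinite matrix from principal blocks with sufficiently large overlaps. Musco et al. [14] use partitions from communication protocols for masked low-rank approximation, and identify overlap as the obstacle to using covers. Both of these works measure success against a global low-rank matrix. We do not assume that a good one exists; its existence is our conclusion.

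**Communication and circuit complexity.** Our peeling phase is modeled on the protocol of [1], and our last step uses the rank-halving argument of Nisan and Wigderson [15]. Razborov [18] introduced the ratio between the rank of a matrix and the largest rank in a rectangle cover as a lower bound on monotone formula size. Robere et al. [19] and Pitassi and Robere [17] showed that this ratio can be exponential in the number of rectangles. Our lower bounds are versions of the constructions in [13, 17, 18, 19].

**Cross approximation.** The expansion of a seed is a variant of cross approximation [8] and of the expansion phase in [3]. In our version the seed, the row coefficients and the column coefficients come from three different patterns. For noisy data we replace rank by the capacity of a Gaussian channel, whose submodularity is well known [16].

## 3 Preliminaries

**Notation and basic definitions.** A *rectangle* is a set $R=I\times J$ of positions. We write $D[R]$ or $D[I,J]$ for the corresponding submatrix of $D$. The identity matrix is $\mathrm{Id}$, and $\log$ has base $2$. We write $\|\cdot\|_*$, with $*\in\{F,2,\max\}$, for the Frobenius, spectral or max norm. Implied constants are absolute unless a subscript indicates otherwise.

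**Rank and soft rank.** We treat two settings together. Each has a measure $\rho$ for data matrices and a cost $\kappa$ for coefficient matrices.

- *Rank*, over any field: $\rho(M)=\operatorname{rank}M$ and $\kappa(P)=0$.
- *Soft rank*, over the reals: $\rho(M)=\ln\det(\mathrm{Id}+M^TM)$ and $\kappa(P)=\sum_i\ln\max\{1,\sigma_i(P)^2\}$.

Both functions vanish on empty matrices. When the matrix $M$ is clear, we abbreviate $\rho(M[I,J])$ to $\rho(I,J)$ and $\rho(M[R])$ to $\rho(R)$. The following facts are standard. A proof is included in Appendix A.

**Lemma 1.** *In both settings the following hold.*

*(a) The functions $\rho$ and $\kappa$ are nonnegative. They are unchanged by negation, transposition and padding with zeros, and they do not increase on passing to a submatrix.*

*(b) $\rho(I,J)+\rho(I',J')\ge\rho(I\cup I',J\cap J')+\rho(I\cap I',J\cup J')$.*

*(c) $\rho(M_1+\dots+M_s)\le s\sum_i\rho(M_i)$.*

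*(d) $\rho(PM)\le\kappa(P)+\rho(M)$ and $\rho(MQ)\le\rho(M)+\kappa(Q)$.*

*(e) Let $A\subseteq I$ and $M_A=M[A,J]$. Then $M[I,J]=PM_A+E$, where both $\kappa(P)$ and $\rho(E)$ are at most $\rho(I,J)-\rho(A,J)$. For soft rank, row $i\notin A$ of $P$ is $M[i,J]\,W$, where $W=(\mathrm{Id}+M_A^TM_A)^{-1}M_A^T$.*

We call (e) the *regression* of the rows $I$ on the rows $A$, and we call $\rho(I,J)-\rho(A,J)$ its *cost*. Regression of columns is defined by transposition. For $I'\subseteq I$ and $J'\subseteq J$, part (b) gives
$$\rho(I',J')\ge\rho(I',J)+\rho(I,J')-\rho(I,J).\tag{1}$$

## 4 Problem Formulation

We are given an $n\times m$ matrix $D$, an integer $k\ge1$, and $T\ge2$ rectangles $R_h=I_h\times J_h$, called *patterns*. Let $\Omega=\bigcup_hR_h$. A *completion* is an $n\times m$ matrix that agrees with $D$ on $\Omega$. The patterns *cover* $D$ if $\Omega$ contains every position. In that case $D$ is the only completion.

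**Gluing rank-$k$ submatrices.**

**Problem 1.** Suppose that every $D[R_h]$ has rank at most $k$. Find a completion of small rank, and a partition of it into few rectangles (*tiles*) of rank at most $k$.

**Proposition 1.** *Problem 1 always has a completion of rank at most $k2^T$.*

Indeed, inclusion–exclusion writes the restriction of $D$ to $\Omega$ as a signed sum of its restrictions to intersections of patterns. Each of these has rank at most $k$.

**Gluing near-rank-$k$ submatrices.**

**Problem 2.** Suppose that $D$ is real and that every $D[R_h]$ is within $\epsilon>0$ of a matrix of rank at most $k$ in the norm $\|\cdot\|_*$. Find one matrix $L$ of small rank for which $\|(D-L)[R_h]\|_*$ is small for every $h$.

The hypothesis says that each pattern is a feasible solution of the largest near-rank-$k$ submatrix problem of [3].

## 5 Algorithms

### 5.1 High-level Overview of the Method

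Fix $\delta=2^{-14}$. The *potential* of a rectangle $\Gamma$ is
$$\Phi_D(\Gamma)=\sum_h\rho(D[R_h\cap\Gamma]).$$
One round of our method, PeelAndGlue, takes a rectangle of potential at most $\Psi$ and cuts it into at most $T^4$ pieces. On each piece it finds a matrix $L$ with $\rho(L)\le3\Psi$ such that $D-L$ has potential at most $(1-\delta)\Psi$ there. The method then recurses on each piece with the residual $D-L$. It stops when the bound on the potential is below $1$, and adds up the matrices that it subtracted.

Whenever we work inside a rectangle $X\times Y$, we intersect the patterns with it and drop those that become empty. A *strip* is a rectangle of the form
$$(I_a\cap I_c)\times Y\qquad\text{or}\qquad X\times(J_a\cap J_c),$$
where $a=c$ is allowed.

### 5.2 Expanding a Seed Through Two Patterns

Let $a,b,c$ be patterns, not necessarily distinct. Put
$$A=I_a\cap I_c,\qquad B=J_b\cap J_c,\qquad S=D[A,B].$$
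The *seed* $S$ lies inside pattern $c$. Regress the rows of pattern $a$ on $A$, and the columns of pattern $b$ on $B$:
$$D[I_a,J_a]=P\,D[A,J_a]+E_1,\qquad D[I_b,J_b]=D[I_b,B]\,Q+E_2.\tag{2}$$
The *expansion* is $L_{abc}=PSQ$. It is a matrix on $I_a\times J_b$, and this rectangle need not lie in $\Omega$.

### 5.3 One Round

Let $k_h\ge\rho(R_h)$ be numbers, called *budgets*, and let $\bar k$ be their average. Call pattern $a$ *central* if $k_a\le(1+8\delta)\bar k$, and put
$$d(a,h)=k_a+k_h-2\rho(R_a\cap R_h).$$

**Algorithm 1.** One round of PeelAndGlue.

*Input:* a matrix $D$, its patterns, a rectangle $\Gamma$, and a bound $\Psi\ge\Phi_D(\Gamma)$.
*Output:* a partition of $\Gamma$, with a matrix $L$ on each piece.

1. While $\Gamma$ has a nonempty strip of potential at most $(1-\delta)\Psi$, output the strip with $L=0$ and remove it from $\Gamma$.
2. If no pattern remains, output $\Gamma$ with $L=0$ and stop.
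3. Set $k_h=\rho(R_h)$ for each remaining pattern.
4. Label each row by a central pattern that contains it, or by $\bot$ if there is none. Label the columns in the same way.
5. For each row label $a$ and column label $b$, output the block with these labels. If $a$ or $b$ is $\bot$, use $L=0$. Otherwise choose $c$ minimizing $d(a,c)+d(b,c)$ and use the restriction of $L_{abc}$.

## 6 Analysis

### 6.1 Rank and Approximation Error Guarantees

**Rank-$k$ submatrices.**

**Theorem 1.** *Let $D$ be a matrix over any field, with $T$ patterns of rank at most $k$. There is a completion that can be partitioned into $(kT)^{O(\log T)}$ tiles of rank at most $k$. This completion has rank $(kT)^{O(\log T)}$. In particular, if the patterns cover $D$, then*
$$\operatorname{rank}D\le(kT)^{O(\log T)}.$$

For constant patterns in a Boolean matrix this recovers the partition bound of [1].

**Near-rank-$k$ submatrices.**

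**Theorem 2.** *Let $*\in\{F,2,\max\}$. Suppose that every $D[R_h]$ is within $\epsilon$ of a matrix of rank at most $k$ in the norm $\|\cdot\|_*$, and let $\Lambda=\max_h\|D[R_h]\|_*/\epsilon$. There are a number*
$$r\le\big(kT\log(2+\Lambda)\big)^{O(\log T)}$$
*and a matrix $L$ of rank at most $r$ such that $\|(D-L)[R_h]\|_*\le r\epsilon$ for every $h$.*

No assumption is made on incoherence or on the conditioning of the overlaps. If the patterns cover $D$ and $*=F$, then the rank-$r$ truncated SVD of $D$ has error at most $\sqrt T\,r\epsilon$. In that case one does not need to know the patterns.

### 6.2 Lower Bounds

**Proposition 2.**

*(a) Over any field, for every $k$ and infinitely many $T$, some matrix covered by $T$ patterns of rank at most $k$ has rank at least $kT^{\Omega(\log T)}$.*

*(b) For every $\eta>0$ and infinitely many $k$, some real matrix covered by $O_\eta(\log k)$ patterns of rank at most $k$ has rank at least $k^{2-\eta}$.*

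For $k\le T^{O(1)}$, the worst-case rank and the worst-case number of tiles are therefore both $2^{\Theta(\log^2T)}$. Part (b) rules out a general bound of the form $k^{2-\eta}2^{o(T)}$.

The analogue of Theorem 1 for nonnegative rank is false. Given a cover by $T$ rectangles, consider the matrix whose entry is the number of rectangles containing that position, minus one. It has nonnegative rank below $T$ on each rectangle. Göös et al. [7] show that its nonnegative rank can be $2^{\Omega(T/\log T)}$.

### 6.3 Consequences

**Weighted largest submatrices.** A matrix of high rank may contain a very large low-rank submatrix. However, it cannot do so under every weighting of its entries.

**Corollary 1.** *There is an absolute constant $\gamma>0$ with the following property. For every $k\ge1$, every matrix of rank $r\ge2$ has a probability distribution on its entries under which each submatrix of rank at most $k$ has weight at most*
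$$5\ln r\cdot\exp\Big(-\gamma\min\Big\{\sqrt{\ln r},\ \frac{\ln r}{\ln 2k}\Big\}\Big).$$

For $k\le\exp(\sqrt{\ln r})$ this is optimal up to the value of $\gamma$, by Proposition 2(a).

**The log-rank conjecture.** The conjecture [11] implies that a Boolean matrix of real rank $k$ splits into $2^{\operatorname{polylog}k}$ constant rectangles. Together with [1], it predicts that a Boolean matrix covered by $T$ patterns of rank $k$ has rank $2^{\operatorname{polylog}(kT)}$. Using the $2^{O(\sqrt k)}$ rectangles given by Sudakov and Tomon [22] instead leaves an exponential bound. Theorem 1 proves the prediction unconditionally, and for all matrices.

**Razborov's rank method.** A monotone function of $T$ variables defines a cover by $T$ rectangles. The lower bound of [18] is the rank of a matrix divided by its largest rank $k$ on these rectangles. By Theorem 1, this ratio is at most $(kT)^{O(\log T)}$. Every proof of a $2^{\Omega(T)}$ bound by this method, such as the one in [17], must therefore use rectangles of rank $2^{\Omega(T/\log T)}$.

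### 6.4 Computational Complexity

Each level of the recursion has at most $nm$ nonempty pieces, and there are $O(\log(kT))$ levels in the setting of Theorem 1. Given the patterns, the completion and its tiles are therefore computed deterministically with $\operatorname{poly}(n,m,T)$ field operations. The Frobenius case of Theorem 2 runs the same algorithm with soft rank, followed by one SVD. For the spectral and max norms we claim existence only.

## 7 Conclusion

Overlapping low-rank patterns are at most quasi-polynomially more succinct than disjoint ones, or than a single low-rank matrix, and a quasi-polynomial gap does occur. The results are structural. They do not find the patterns, and the constants in the exponents are large.

Two questions remain open. When $k$ is much larger than $T$, we only know that the right exponent of $k$ lies between $2$ and $O(\log T)$. We also do not know whether Theorem 2 needs its dependence on $\Lambda$, or an error factor as large as $r$.

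# Appendix

## Appendix A: Proof of Lemma 1

(a) For rank this is clear. For soft rank, singular values do not increase on passing to a submatrix.

(b) Let $J^c$ be the set of columns outside $J$. The rows of $M$ indexed by $I$, together with the unit vectors indexed by $J^c$, span a space of dimension $|J^c|+\operatorname{rank}M[I,J]$. The dimension of a span is submodular, which proves the claim for rank.

For soft rank, consider the positive definite matrix
$$\begin{pmatrix}\mathrm{Id}+MM^T&M\\M^T&\mathrm{Id}\end{pmatrix}.$$
By taking a Schur complement, its principal minor on $I\sqcup J^c$ equals $e^{\rho(I,J)}$. The Hadamard–Fischer inequality [9] states that the logarithm of a principal minor of a positive definite matrix is a submodular function of the index set.

The remaining parts are elementary for rank. In (e), project the row space of $M[I,J]$ onto that of $M_A$ along any complement. We prove them for soft rank.

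(c) For $M=\sum_iM_i$ we have $MM^T\preceq s\sum_iM_iM_i^T$. Since $\ln(1+sx)\le s\ln(1+x)$, it follows that $\rho(M)\le s\,\rho([M_1\cdots M_s])$. By (b), $\rho$ is subadditive over sets of columns.

(d) Obtain $Y$ from $P^TP$ by raising every eigenvalue below $1$ to $1$. Then
$$e^{\rho(PM)}\le\det(\mathrm{Id}+M^TYM)=\det Y\cdot\det(Y^{-1}+MM^T)\le e^{\kappa(P)+\rho(M)}.$$
The second inequality in (d) follows by transposition.

(e) On the rows $A$, let $P$ be the identity and let $E$ be zero. Put $M'=M[I\setminus A,J]$. On the other rows, let $P$ be $C=M'W$ and let $E$ be $E'=M'(\mathrm{Id}+M_A^TM_A)^{-1}$. Then $M'=CM_A+E'$, and
$$CC^T+E'E'^T=M'(\mathrm{Id}+M_A^TM_A)^{-1}M'^T.$$
Hence $\ln\det(\mathrm{Id}+CC^T+E'E'^T)=\rho(I,J)-\rho(A,J)$. This bounds both $\rho(E)$ and $\rho(C)$. Finally, $P^TP=\mathrm{Id}+C^TC$, so $\kappa(P)=\rho(C)$. ∎

## Appendix B: Proof of Theorem 1

The argument applies to both rank and soft rank. For patterns $a,b,c,h$ with budgets, and with $A,B$ as in Section 5.2, define
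$$\begin{aligned}e(a,b,c,h)={}&d(a,c)+d(b,c)+d(a,h)+d(b,h)\\&+\big[k_h-\rho(A\cap I_h,J_h)\big]+\big[k_h-\rho(I_h,B\cap J_h)\big].\end{aligned}$$
All six summands are nonnegative. The first lemma shows that an expansion built from three patterns also predicts a fourth.

**Lemma 2.** *We have $\rho(L_{abc})\le k_a+k_b+k_c$. Moreover, for every pattern $h$,*
$$\rho\big((D-L_{abc})[I_a\cap I_h,\ J_b\cap J_h]\big)\le300\,e(a,b,c,h).$$

*Proof.* In (2) we have $\kappa(P)\le k_a$ and $\kappa(Q)\le k_b$. Also $\rho(S)\le k_c$. The first claim follows from Lemma 1(d).

Write $e=e(a,b,c,h)$, $I=I_a\cap I_h$ and $J=J_b\cap J_h$. We use six regressions, each of cost at most $e$.

The first two are those in (2). The rectangle $A\times J_a$ contains $R_a\cap R_c$, so the first costs at most $k_a-\rho(R_a\cap R_c)\le d(a,c)$. Likewise, the second costs at most $d(b,c)$.

Next, inside pattern $c$, regress the columns on $J_a\cap J_c$ and the rows on $I_b\cap I_c$. The costs are at most $d(a,c)$ and $d(b,c)$. Restricting to $A\times B$ and padding the coefficients with zeros gives
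$$S=D[A,J_a]\,U+E_3,\qquad S=V\,D[I_b,B]+E_4.\tag{3}$$

The last two regressions each use two patterns at once:
$$\begin{aligned}D[I,J_a\cup J_h]&=P'\,D[A\cap I_h,J_a\cup J_h]+E_5,\\ D[I_b\cup I_h,J]&=D[I_b\cup I_h,B\cap J_h]\,Q'+E_6.\end{aligned}\tag{4}$$
By Lemma 1(b),
$$\rho(I,J_a\cup J_h)\le k_a+k_h-\rho(R_a\cap R_h)\le d(a,h)+k_h.$$
So the first regression in (4) costs at most $d(a,h)+k_h-\rho(A\cap I_h,J_h)\le e$. The second is symmetric.

When needed, we pad $P'$ and $Q'$ with zeros so that they are indexed by all of $A$ and $B$. Substituting the second line of (4) into the first gives
$$D[I,J]=P'SQ'+P'E_6[A\cap I_h,J]+E_5[I,J].\tag{5}$$
Let $P_I$ consist of the rows $I$ of $P$, and $Q_J$ of the columns $J$ of $Q$. Then $L_{abc}[I,J]=P_ISQ_J$, and
$$P'SQ'-P_ISQ_J=(P'-P_I)SQ'+P_IS(Q'-Q_J).\tag{6}$$
Comparing (2) with (4) on the columns $J_a$ shows that
$$(P'-P_I)D[A,J_a]=E_1[I,J_a]-E_5[I,J_a].$$
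There is a symmetric identity on the rows $I_b$. With (3), these give
$$\begin{aligned}(P'-P_I)S&=\big(E_1[I,J_a]-E_5[I,J_a]\big)U+P'E_3-P_IE_3,\\ S(Q'-Q_J)&=V\big(E_2[I_b,J]-E_6[I_b,J]\big)+E_4Q'-E_4Q_J.\end{aligned}\tag{7}$$
Equations (5)–(7) express $(D-L_{abc})[I,J]$ as a sum of ten terms. Up to sign, each term is a submatrix of some $E_i$ multiplied by at most two coefficient matrices. Each therefore has $\rho\le3e$ by Lemma 1(d). Lemma 1(c) gives the bound $10\cdot10\cdot3e$. ∎

Consider nonempty patterns whose budgets have sum $\Phi>0$. Call them *stable* if every nonempty strip has potential at least $(1-\delta)\Phi$.

**Lemma 3.** *In a stable family, the budgets of the non-central patterns sum to at most $\Phi/2$. If $a$ and $b$ are central and $c$ minimizes $d(a,c)+d(b,c)$, then*
$$\sum_he(a,b,c,h)\le50\delta\Phi.$$

*Proof.* Fix any pattern $a$. Apply (1) inside each $R_h$ and sum over $h$. Stability for the two strips of $a$ gives
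$$\sum_h\rho(R_a\cap R_h)\ge\sum_h\big[\rho(I_a\cap I_h,J_h)+\rho(I_h,J_a\cap J_h)-k_h\big]\ge(1-2\delta)\Phi.\tag{8}$$
Each term on the left is at most $k_a$. Hence $k_a\ge(1-2\delta)\bar k$ for every $a$.

The numbers $k_h-(1-2\delta)\bar k$ are thus nonnegative, and their sum is $2\delta\Phi$. For non-central $h$, this number is at least
$$k_h-\bar k\ge\frac{8\delta}{1+8\delta}\,k_h\ge4\delta k_h.$$
This proves the first claim.

If $a$ is central, then (8) gives
$$\sum_hd(a,h)\le(1+8\delta)\Phi+\Phi-2(1-2\delta)\Phi=12\delta\Phi.$$
The same holds for $b$. By averaging, $d(a,c)+d(b,c)\le24\delta\bar k$. Two disjoint patterns have $d\ge2(1-2\delta)\bar k>24\delta\bar k$. So $R_c$ meets both $R_a$ and $R_b$, and the sets $A$ and $B$ are nonempty.

Now sum $e(a,b,c,h)$ over $h$. The first two summands contribute at most $24\delta\Phi$, and so do the next two. By stability for the strips of $A$ and $B$, the last two contribute at most $\delta\Phi$ each. ∎

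**Lemma 4.** *Algorithm 1 outputs at most $T^4$ pieces. On each piece $\Gamma'$, its matrix $L$ satisfies $\rho(L)\le3\Psi$ and $\Phi_{D-L}(\Gamma')\le(1-\delta)\Psi$.*

*Proof.* Once the row strip or the column strip of a pair $\{a,c\}$ is removed, it stays empty. So Step 1 outputs at most $T(T+1)$ pieces. The later steps output at most $(T+1)^2$, and $(T+1)(2T+1)\le T^4$ for $T\ge2$.

The pieces from Steps 1 and 2 satisfy the claim. If Step 3 is reached, then every nonempty strip has potential greater than $(1-\delta)\Psi$. The budgets then have sum $0<\Phi\le\Psi$, and the family is stable.

A block with a label $\bot$ meets no central pattern, so its potential is at most $\Phi/2$ by Lemma 3. Any other block lies in $I_a\times J_b$. There, Lemmas 2 and 3 give $\rho(L)\le3\Phi$ and a residual potential of at most $15000\,\delta\Phi\le(1-\delta)\Psi$. ∎

**Proposition 3.** *Let $\Phi=\sum_h\rho(D[R_h])$ and $K=\max_h\rho(D[R_h])$. There is a completion $Z$ with a partition into $(2+\Phi)^{O(\log T)}$ tiles, each having $\rho<K+1$. Consequently, $\rho(Z)\le(2+\Phi)^{O(\log T)}$.*

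*Proof.* **Gluing.** Run $s=\lceil\delta^{-1}\ln(2+\Phi)\rceil$ levels of Algorithm 1, starting from $\Psi=\Phi$. This produces at most $T^{4s}$ final pieces, each with residual potential below $1$.

Fix a final piece. Let $E$ equal the residual on $\Omega$ and zero elsewhere. For rank, $E=0$. For soft rank, use the inequalities $\rho(M)\le\|M\|_F^2\le e^{\rho(M)}-1$, together with $e^x-1\le2x$ on $[0,1]$. They give
$$\rho(E)\le\sum_h\|E[R_h]\|_F^2\le2\sum_h\rho(E[R_h])<2.$$
Let $Z_0$ be the sum of $E$ and the $s$ matrices subtracted on this piece. It agrees with $D$ on the part of $\Omega$ in the piece. By Lemma 1(c),
$$\rho(Z_0)\le(s+1)(3s\Phi+2)\le(2+\Phi)^{O(1)}.$$

**Halving.** We now cut the piece further, as in [15]. Let $X\times Y$ be a subrectangle with $\rho(Z_0[X,Y])=K+x$, where $x\ge1$. For every pattern $h$ that meets it, (1) applied to $Z_0$ gives
$$\rho(I_h\cap X,Y)+\rho(X,J_h\cap Y)\le2K+x.$$
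So one of these two rectangles has $\rho\le K+x/2$. Choose one for each $h$, and remove the chosen rectangles one after another. This yields at most $T$ disjoint rectangles with $\rho\le K+x/2$.

What remains is a rectangle disjoint from $\Omega$. We make it a tile and set $Z=0$ on it. We recurse on the removed rectangles until $\rho<K+1$, and then set $Z=Z_0$ on them.

The depth of this recursion is $O(\log(2+\Phi))$. The total number of tiles is therefore
$$T^{4s}(T+1)^{O(\log(2+\Phi))}=(2+\Phi)^{O(\log T)}.$$
The bound on $\rho(Z)$ follows from Lemma 1(c). ∎

Theorem 1 is the case $\rho=\operatorname{rank}$. There $\Phi\le kT$, and a rank below $K+1$ is at most $k$. ∎

## Appendix C: Proof of Theorem 2

Rescale so that $\epsilon=1$, and put $K_0=k\ln(1+\Lambda^2)+1$. By the Eckart–Young theorem, a matrix that has spectral norm at most $\Lambda$ and is within Frobenius distance $1$ of rank $k$ has soft rank at most $K_0$.

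**Bound for the Frobenius norm.** Proposition 3 gives a completion $Z$ with $\rho(Z)\le(2+TK_0)^{O(\log T)}$. Let $L$ keep the singular values of $Z$ that exceed $1$. Then $\operatorname{rank}L\le\rho(Z)/\ln2$. Since $\ln(1+x)\ge x\ln2$ on $[0,1]$, we also have $\|Z-L\|_F^2\le\rho(Z)/\ln2$. This proves the theorem for $*=F$.

**Bounds for the spectral and max norms.** In these norms the soft rank of a pattern may grow with its dimensions. We therefore measure it after compression.

A *test of mass $t$* is a matrix $G$, with any number of rows, such that $\|G\|_F^2\le t$. For the max norm we also require that each row of $G$ has at most one nonzero entry. Define
$$\mu_t(M)=\sup\{\rho(GMH^T): G,H\text{ are tests of mass }t\}.$$
This function is nondecreasing in $t$, and it inherits Lemma 1(a) and (c). For both norms, $\|GMH^T\|_F\le t\|M\|_*$. Hence $\mu_1(D[R_h])\le K_0$.

**Lemma 5.** *If $\mu_t(M)<1$, then $\|M\|_*\le2/t$. If $\mu_t(M)\le r$ for a positive integer $r$, then $M$ is within $2r/t$ of a matrix of rank at most $r$ in the norm $\|\cdot\|_*$.*

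*Proof.* Tests with one row give $\ln(1+t^2\|M\|_*^2)\le\mu_t(M)$, which proves the first claim. For the second we may assume that both dimensions of $M$ exceed $r$.

For the spectral norm, use as tests the top $r$ left and right singular vectors, scaled by $\sqrt{t/r}$. This gives $r\ln(1+(t\sigma_r/r)^2)\le r$, so $\sigma_r\le2r/t$.

For the max norm, let $v_j$ be the largest absolute value of a $j\times j$ minor, with $v_0=1$. Tests made of $r$ coordinate vectors scaled by $\sqrt{t/r}$ give $(t/r)^{2r}v_r^2\le e^r$. So $v_r\le(2r/t)^r$. The least $j$ with $v_{j+1}\le(2r/t)v_j$ therefore satisfies $j<r$ and $v_j>0$. As in [8], take the cross approximation $M[:,J]\,M[I,J]^{-1}M[I,:]$ on a minor that attains $v_j$. Each entry of its error is zero or, up to sign, a minor of order $j+1$ divided by $v_j$. ∎

**Lemma 6.** *Suppose that $\sum_h\mu_t(D[R_h])\le\Psi$, and let $\tau=t/T^4$. There is a partition into at most $T^4$ rectangles $\Gamma$, each with a matrix $L$, such that*
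$$\mu_\tau(L)\le3\Psi\qquad\text{and}\qquad\sum_h\mu_\tau\big((D-L)[R_h\cap\Gamma]\big)\le(1-\delta)\Psi.$$

*Proof.* Run Steps 1 and 2 of Algorithm 1 with $\mu_\tau$ in place of $\rho$. If patterns remain, give them the budgets $k_h=\mu_t(D[R_h])$. Their sum satisfies $0<\Phi\le\Psi$.

**A compressed stable family.** For every nonempty strip $\Theta$ and every $h$, choose a pair of tests of mass $\tau$ for $D[R_h\cap\Theta]$. Since $\Theta$ was not removed, we can choose them so that their values sum over $h$ to more than $(1-\delta)\Psi$.

Pad all these tests with zero columns. Stack the nonzero rows of the left tests into $G$, and those of the right tests into $H$. Both are tests of mass $T^2(T+1)\tau\le t-\tau$.

Let $\tilde D=GDH^T$. Let $\tilde I_h$ index the rows of $G$ supported in $I_h$, and let $\tilde J_h$ index the rows of $H$ supported in $J_h$. Then $k_h$ is a valid budget for the pattern $\tilde R_h=\tilde I_h\times\tilde J_h$ of $\tilde D$.

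For each nonempty strip of $D$, the corresponding strip of $\tilde D$ contains the tests chosen for it. Its potential therefore exceeds $(1-\delta)\Phi$. In particular, every $\tilde R_h$ is nonempty. An empty strip of $D$ corresponds to an empty strip of $\tilde D$. So the compressed family is stable, and Lemma 3 applies to it.

**The matrices on the pieces.** Label the original rows and columns as in Step 4. The number of pieces is at most $T^4$, as in Lemma 4. On a block with a label $\bot$, take $L=0$; the required sum is then at most $\Phi/2$.

For central $a$ and $b$, choose $c$ by Lemma 3 in $\tilde D$. Let $\tilde A,\tilde B,\tilde S$ be the associated sets and seed, and let $\tilde e(a,b,c,h)$ be the quantity $e$ computed in $\tilde D$. Let $W_a$ and $W_b$ be the matrices $W$ of Lemma 1(e) for $\tilde D[\tilde A,\tilde J_a]$ and $\tilde D[\tilde I_b,\tilde B]^T$. On $I_a\times J_b$ define
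$$L=D[R_a]\;H[\tilde J_a,J_a]^T\,W_a\;\tilde S\;W_b^T\,G[\tilde I_b,I_b]\;D[R_b].$$

**Checking all tests.** Fix $h$. Let $G'$ and $H'$ be arbitrary tests of mass $\tau$ supported in $I_a\cap I_h$ and $J_b\cap J_h$. Append their rows to $G$ and $H$. This adds new rows and columns to $\tilde D$. In the enlarged matrix consider four patterns, treated as separate even if some indices coincide:

- $\tilde R_a$ with the new rows added;
- $\tilde R_b$ with the new columns added;
- $\tilde R_c$ unchanged;
- $\tilde R_h$ with both the new rows and the new columns added.

The enlarged tests have mass $t$, so the budgets remain valid. The sets $\tilde A$ and $\tilde B$ do not change, and no summand of $e(a,b,c,h)$ increases. The new rows lie outside $\tilde A$ and the new columns lie outside $\tilde B$. By the formula in Lemma 1(e), the expansion restricted to the new rows and columns is exactly $G'LH'^T$. Lemma 2 now gives
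$$\rho\big(G'(D-L)H'^T\big)\le300\,\tilde e(a,b,c,h).$$
Take the supremum over $G',H'$ and sum over $h$. By Lemma 3, the result is at most $15000\,\delta\Phi\le(1-\delta)\Psi$.

Finally, repeat the enlargement with tests supported in $I_a$ and $J_b$, and with no fourth pattern. The first claim of Lemma 2 gives $\mu_\tau(L)\le k_a+k_b+k_c\le3\Psi$. ∎

To finish the proof, apply Lemma 6 for $s=\lceil\delta^{-1}\ln(2+TK_0)\rceil$ levels, starting from $t=1$ and $\Psi=TK_0$. Put $p=T^{4s}$. There are at most $p$ final pieces, and the final mass is $1/p$.

Let $Z$ be the sum of all the subtracted matrices, padded with zeros. There are at most $sp$ of them, so $\mu_{1/p}(Z)\le r_0:=\lceil3(sp)^2TK_0\rceil$.

On the intersection of a pattern with a final piece, $D-Z$ has $\mu_{1/p}<1$. By Lemma 5, its norm there is at most $2p$. Hence $\|(D-Z)[R_h]\|_*\le2p^2$ for every $h$. Lemma 5 also gives a matrix $L$ of rank at most $r_0$ with $\|Z-L\|_*\le2pr_0$. The theorem follows with $r=2p^2+2pr_0$, which is $(2+TK_0)^{O(\log T)}$. ∎

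## Appendix D: Proofs of Proposition 2 and Corollary 1

### Proof of Proposition 2

**(a)** Let $q=4^\ell$. Index rows and columns by $x,y\in[q]^\ell$. Put $D_{x,y}=1$ if $x_i\ne y_i$ for all $i$, and $D_{x,y}=0$ otherwise. Then $D=(\mathbf 1\mathbf 1^T-\mathrm{Id})^{\otimes\ell}$ has rank at least $(q-1)^\ell=2^{\Omega(\ell^2)}$.

The zeros are covered by the $q\ell$ rectangles $\{x_i=y_i=u\}$. For uniformly random sets $U_1,\dots,U_\ell\subseteq[q]$, the rectangle $\{x_i\in U_i,\ y_i\notin U_i\text{ for all }i\}$ contains only ones. It contains each one-entry with probability $4^{-\ell}$. By a union bound, $\lceil4^\ell(2\ell\ln q+1)\rceil$ such rectangles can cover all the ones.

So $T=2^{\Theta(\ell)}$ constant patterns cover $D$. The matrix $D\otimes\mathrm{Id}_k$ proves the claim.

**(b)** We lift a Tseitin contradiction, in the manner of [17, 19]. For arbitrarily large $\Delta$, there are connected $\Delta$-regular graphs of arbitrarily large even order $N$ with second eigenvalue at most $2\sqrt\Delta$ [12]. Let $\mathcal E$ be the edge set of such a graph, and let $\partial U$ be the set of edges leaving a vertex set $U$. The eigenvalue bound gives
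$$|\mathcal E\setminus\partial U|\le\big(\tfrac12+\Delta^{-1/2}\big)|\mathcal E|\qquad\text{whenever }|U|=N/2.$$

Index rows and columns by $x,y\in[q]^{\mathcal E}$, where $q\ge2$. Put $z_e=1$ if $x_e=y_e$, and $z_e=-1$ otherwise. Fix vertex signs $\beta_v$ with product $-1$, and let $w_v=\beta_v\prod_{e\ni v}z_e$. Define
$$D_{x,y}=\prod_ez_e\cdot\sum_{|U|\le N/2}\ \prod_{v\in U}w_v=\sum_{|U|\le N/2}\pm\prod_{e\notin\partial U}z_e.$$
Up to sign, the term of $U$ is a Kronecker product. Its factor is $2\,\mathrm{Id}-\mathbf 1\mathbf 1^T$ for $e\notin\partial U$, and $\mathbf 1\mathbf 1^T$ for $e\in\partial U$.

Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^T/q$. Multiplying $D$ on the left by $\Pi^{\otimes|\mathcal E|}$ kills every term with $U\ne\emptyset$, since the graph is connected. It leaves $(2\Pi)^{\otimes|\mathcal E|}$. Hence $\operatorname{rank}D\ge(q-1)^{|\mathcal E|}$.

Since $\prod_vw_v=-1$, every entry has a vertex $v$ with $w_v=-1$. For each $v$, take as patterns the rectangles that fix $x_e$ and $y_e$ on the edges at $v$ so that $w_v=-1$. These at most $Nq^{2\Delta}$ patterns cover $D$.

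On such a pattern, the terms of $U$ and $U\cup\{v\}$ cancel whenever $v\notin U$ and $|U|<N/2$. Only terms with $|U|=N/2$ remain. Since $N=2|\mathcal E|/\Delta$, the pattern has rank at most
$$2^Nq^{(1/2+\Delta^{-1/2})|\mathcal E|}\le k:=\big\lceil q^{(1/2+3\Delta^{-1/2})|\mathcal E|}\big\rceil.$$
Choose $q$ and $\Delta$ large in terms of $\eta$, and let $N$ grow. Then $\operatorname{rank}D\ge k^{2-\eta}$, and the number of patterns is $O_\eta(\log k)$. ∎

### Proof of Corollary 1

Restrict to a nonsingular $r\times r$ submatrix. Let $\alpha>0$ be the minimum, over distributions on its entries, of the largest weight of a submatrix of rank at most $k$. By the minimax theorem, some random submatrix of rank at most $k$ contains each entry with probability at least $\alpha$.

Take $T=\lceil(2\ln r+1)/\alpha\rceil\le5\ln r/\alpha$ independent copies. They cover all $r^2$ entries with positive probability. Theorem 1 then gives $\ln r=O(\ln T\cdot\max\{\ln T,\ln2k\})$. Therefore
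$$\ln T\ge\gamma\min\{\sqrt{\ln r},\ \ln r/\ln2k\}$$
for an absolute constant $\gamma>0$. Since $\alpha\le5\ln r/T$, the claim follows. ∎
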